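# WHICH GAUSS–NEWTON-TYPE METHODS CONVERGE WITHOUT REGULARITY? A ONE-DIMENSIONAL CRITERION FOR SUBANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach an index to each analytic arc of vanishing steps of a subanalytic iteration. For Newton's method in one variable, it is the multiplicity of the root. If all indices are finite and at least some $\sigma>1/2$, we construct a majorizing potential and prove that orbits with small steps are locally stable and convergent. Conversely, in dimension at least two, a nonconstant arc of index below $1/2$ makes the iteration unstable when it is combined with suitable nearest-point projections. The same potential determines which scale-free Newton-type rules converge near every zero of every locally Lipschitz subanalytic map, up to a boundary case and under mild conditions on the rule. For two or more equations and unknowns, the Gauss–Newton method is not such a rule. Its undamped variant that linearizes only the violated inequalities is one.

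**Key words.** Gauss–Newton method, convex inclusion, majorizing function, quasi regularity, subanalytic set, Lipschitz stratification

**AMS subject classifications.** 65H10, 90C30, 32B20

**1. Introduction.** We are concerned with the convex composite problem

$$\min_{x\in\mathbb R^n}h(F(x)),\tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex, in the case when the associated inclusion

$$F(x)\in C:=\operatorname{argmin}h\tag{1.2}$$

has a solution. Norms are Euclidean. The *Gauss–Newton step* at $x$ is the least-norm solution $d$ of

$$F(x)+F'(x)d\in C.\tag{1.3}$$

When it exists and has length at most $\Delta$, it is the step of Algorithm A$(1,\Delta,x_0)$ of Li and Ng [17].

The convergence theory of this method has advanced by weakening the regularity assumed of (1.2). Robinson [24] used a surjectivity condition. Burke and Ferris [6] used regular points and weak sharp minima, and Li and Wang [18] removed the sharpness. Li and Ng [17] required only *quasi regularity*: locally, (1.3) has a solution of length $O(\operatorname{dist}(F(x),C))$. They compared the iteration with Newton's method for a majorizing function of one variable.

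Other results treat degenerate problems by rank truncation [27], by deflation [11], or by damping combined with error bounds or Łojasiewicz inequalities [1, 5, 26]. Undamped steps for nonsmooth maps have been analyzed under sharpness or regularity together with uniform forms of semismoothness [7, 22]. Their alternation with projections has been analyzed under transversality [10].

We ask which steps converge when no regularity at all is assumed. The question is meaningful for subanalytic data, a class that includes analytic and semialgebraic maps. Our answer is again a reduction to one variable. For an analytic curve of steps $(x(t),d(t))$ with $d(0)=0$, define the *index*

$$\iota=\lim_{t\downarrow0}\frac{-\langle\dot x(t),d(t)\rangle}{\langle\dot d(t),d(t)\rangle}\in[-\infty,+\infty].\tag{1.4}$$

Suppose that all indices of a subanalytic iteration are finite and at least $\sigma>1/2$. Theorem 4.3 shows that every orbit with small steps $d_k$ that starts close enough to a point $\bar x$ converges and satisfies

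$$|x_k-\bar x|\le(1+\varepsilon)|x_0-\bar x|,\qquad \sum_k|d_k|^2\le\frac{1+\varepsilon}{2\sigma-1}|x_0-\bar x|^2.\tag{1.5}$$

Here $\varepsilon>0$ can be prescribed. With $\varepsilon=0$, these are the Fejér estimates of convex feasibility theory [2]. Theorem 4.4 is a converse: indices below $1/2$ are incompatible with stability once projections are allowed as additional steps.

Section 5 applies the criterion to (1.2), with $F$ only locally Lipschitz. It then classifies, up to a boundary case, the scale-free rules that converge on every such system of equations. The following rule for inequalities $G_i(x)\le0$, $i=1,\dots,m$, is on the convergent side.

ALGORITHM B $(x_0)$. Having $x_k$, stop if it is feasible. Otherwise, for each $i$ with $G_i(x_k)>0$, choose a Clarke subgradient $g_i\in\partial G_i(x_k)$. Let $d_k$ be the least-norm solution of the inequalities $G_i(x_k)+\langle g_i,d\rangle\le0$ for these $i$, and set $x_{k+1}=x_k+d_k$.

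For convex $G_i$, methods of this kind are classical [13, 23]. We prove that Algorithm B is well defined and convergent near every solution of every locally Lipschitz subanalytic system. The full Gauss–Newton method is on the divergent side. That Newton's method can behave badly at singular zeros is known [12]. We show that the failure is shared by all scale-free rules that are superlinear at regular zeros and act on a single equation as damped Newton steps.

The residual need not decrease in these iterations (Example 6.3). The proofs use instead a potential that makes finitely many subanalytic functions behave simultaneously like homogeneous ones. Asymptotic Euler identities along curves were exploited in [14]. Lipschitz stratifications, our main geometric tool, were brought into the analysis of subgradient methods with prescribed step sizes by Lai and Song [16] and by Chzhen and Schechtman [8].

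**2. Preliminaries.** Write $\ell(t)=\log(1/t)$ and $\Lambda(v)=\ell(|v|)v$, with $\Lambda(0)=0$. The letter $c$ denotes positive constants that depend only on the fixed data.

We call a set subanalytic if its intersection with every ball is globally subanalytic. We use curve selection, definable choice and Puiseux expansions freely [9]. In particular, a subanalytic curve $e(t)\ne0$ tending to $0$ has an *order* $\beta>0$, for which

$$|e(t)|\sim ct^\beta,\qquad t\dot e(t)=\beta e(t)+o(|e(t)|).\tag{2.1}$$

For a locally Lipschitz map $F$, let $\partial F(x)$ be the set of matrices $A$ whose rows satisfy $A_i\in\partial F_i(x)$. We need four known results.

(P1) *Rectilinearization* [3, Theorems 0.2 and 4.4]. Let $Y\subset\mathbb R^N$ be bounded and subanalytic. There are finitely many maps $\phi$, each analytic near a cube $[0,2]^l$, such that $\phi((0,2)^l)\subset Y$ and the sets $\phi((0,1]^l)$ cover $Y$. Each component of each $\phi$ is either zero or a monomial times a nowhere vanishing analytic function.

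(P2) *Projection formula* [4]. Let $F$ be locally Lipschitz and subanalytic. Each ball has a finite partition into subanalytic $C^1$ manifolds $\Sigma$ on which $F$ is $C^1$, and $Av=D(F|_\Sigma)(x)v$ for all $x\in\Sigma$, $v\in T_x\Sigma$ and $A\in\partial F(x)$.

(P3) *Lipschitz stratification* [19, 21], in the form given by [20, Proposition 1.5]. A compact subanalytic set has a finite subanalytic stratification, compatible with finitely many given subanalytic subsets, with closed skeleta $S_0\subset S_1\subset\cdots$ and the following property. Call a vector field *stratified* if it is tangent to the strata. If $S_0\ne\emptyset$, $l\ge1$ and $S_{l-1}\subset E\subset S_l$, then every stratified $L$-Lipschitz field on $E$ extends to a stratified $cL$-Lipschitz field on $S_l$.

(P4) *Regular cells* [15, Proposition 4]. A compact subanalytic set has a finite stratification, compatible with finitely many given subanalytic subsets, into cells of the following kind. A cell is a point or, in suitable linear coordinates, the graph of a Lipschitz $C^2$ map $\varphi$ on an open set $U$ with $\|D^2\varphi(a)\|\le c/\operatorname{dist}(a,\partial U)$. The frontier of a cell is a union of cells of lower dimension.

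LEMMA 2.1. *Let a bounded subset of $\mathbb R^N$ be partitioned into finitely many subanalytic $C^1$ manifolds, and let $T_q$ be the tangent space at $q$ of the manifold containing $q$. For each integer $l$ there is $c_l$ such that every subset $E$ with at most $l$ points carries vectors $\delta_q\in T_q$ satisfying*

$$|\delta_q-\delta_{q'}-\Lambda(q-q')|\le c_l|q-q'|,\qquad|(\delta_q)_i-\Lambda(q_i)|\le c_l|q_i|\tag{2.2}$$

*for all $q,q'\in E$ and all coordinates $i$.*

*Proof.* Let $Y$ be bounded and subanalytic, and write a point of $Y$ as $y=\phi(z)$, as in (P1). Move $z$ with velocity $\dot z_j=z_j\ell(z_j)$. For a component $y_i=z^aU(z)$ we get

$$\dot y_i/y_i=\sum_ja_j\ell(z_j)+O(1)=\ell(|y_i|)+O(1).$$

Thus $Y$ contains a $C^1$ curve through $y$ with $|\dot y_i-\Lambda(y_i)|\le c|y_i|$ for all $i$.

Apply this to the set of tuples consisting of $l$ points, each in a prescribed manifold, together with all their differences. There are finitely many such sets. The coordinatewise estimates for a difference $v$ give the first inequality in (2.2), because $|v_i|\log(|v|/|v_i|)\le|v|$. $\square$

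**3. Majorizing potentials.** The following function takes the place of the scalar majorizing function of [17].

THEOREM 3.1. *Let $\bar x\in\mathbb R^n$, and let $\mathcal Y$ be a finite family of subanalytic subsets of $\mathbb R^n\times\mathbb R^p$. There is a $C^1$ function $V$ on the open unit ball $U$ about $\bar x$ with the following properties.*

(a) $\big|V(x)-\frac12|x-\bar x|^2\ell(|x-\bar x|)\big|\le c|x-\bar x|^2$ *for $x\in U$.*

(b) $V(x+d)\le V(x)+\langle\nabla V(x),d\rangle+\frac12|d|^2(\ell(|d|)+c)$ *for $x,x+d\in U$.*

(c) *If $(x,u)\in Y\in\mathcal Y$, $x\in U$ and $|u|\le1$, then $Y$ contains a $C^1$ curve through $(x,u)$ whose velocity there satisfies*

$$|\dot x-\nabla V(x)|\le c|u|,\qquad|\dot u_i-\Lambda(u_i)|\le c|u_i|\quad(i=1,\dots,p).$$

The proof occupies this section. We first sum, over all scales, half the squared distance to the cell that is visible at each scale. We then correct the sum so that its gradient is tangent to the strata.

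Let $\bar x=0$, $N=n+p$ and $B=[-2,2]^N$. Take a stratification of $B$ as in (P3), compatible with $\{0\}$, the hyperplanes $\{u_i=0\}$ and the sets in $\mathcal Y$. Let $T_q$ be the tangent space of the stratum through $q$. Let $P_q$ and $P_q^\perp$ be the orthogonal projections onto $T_q$ and its complement. The skeleton $S_n$ contains $B\cap(\mathbb R^n\times\{0\})$.

By (P4), partition $S_n$ into cells $M_0=\{0\},M_1,\dots,M_J$, compatibly with the strata. Order them by the dimension of the stratum containing them, and then by their own dimension. Put

$$X_j=M_0\cup\dots\cup M_j,\qquad\rho_j=\operatorname{dist}(\cdot,X_j),\qquad\rho_{-1}=\infty.$$

Then $X_j$ is closed. Moreover, $X_{j-1}$ contains the frontier of $M_j$ and all strata of lower dimension than the stratum containing $M_j$.

Write $\|\zeta\|$ for the Lipschitz constant of a stratified field $\zeta$ on $B$. For $j\ge1$ and $q,q'\in M_j$, we have

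$$\text{each }v\in T_q\text{ equals }\zeta(q)\text{ for some }\zeta\text{ with }\|\zeta\|\le c|v|/\rho_{j-1}(q),\tag{3.1}$$

$$\operatorname{dist}(q'-q,T_qM_j)\le c|q'-q|^2/\rho_{j-1}(q).\tag{3.2}$$

For (3.1), prescribe the value $v$ at $q$ and zero on the lower skeleton, and extend repeatedly by (P3). For (3.2), write $q=(a,\varphi(a))$ as in (P4). Since $\varphi$ is Lipschitz, its domain contains a ball about $a$ of radius $\rho_{j-1}(q)/c$. Taylor's formula gives (3.2) over the ball of half this radius, and (3.2) is trivial outside it.

Put $g_j=\frac12\operatorname{dist}(\cdot,M_j)^2$ and $\Omega_j=\{x:R\operatorname{dist}(x,M_j)<\rho_{j-1}(x)\}$, with $R$ a large constant. The nearest points $q,q'$ of $\overline{M_j}$ to $x,x'\in\Omega_j$ lie in $M_j$. By (3.2),

$$|q-q'|^2\le|x-x'||q-q'|+\frac{2c}{R-1}|q-q'|^2.$$

Fix $R\ge1$ so large that the last coefficient is at most $1/2$. The nearest-point map $\pi_j$ is then single-valued and $2$-Lipschitz on $\Omega_j$, and $\nabla g_j(x)=x-\pi_jx$ there.

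A *scale* is a number $t=e^{-k}$, $k=0,1,\dots$. For each scale choose a smooth cutoff $\chi_{j,t}$ that equals $1$ on

$$\{x:\operatorname{dist}(x,M_j)\le2t,\ \rho_{j-1}(x)\ge5Rt\},$$

is supported within distance $t$ of this set, and has derivatives of order $i\le2$ bounded by $ct^{-i}$. Its support lies in $\Omega_j$. Define

$$\psi_{i,t}=\sum_{j\le i}\chi_{j,t}g_j,\qquad\Psi_i=\sum_t\psi_{i,t}.$$

We have

$$|\psi_{i,t}|\le ct^2,\qquad|\nabla\psi_{i,t}|\le ct,\qquad\operatorname{Lip}(\nabla\psi_{i,t})\le c.\tag{3.3}$$

Hence $\Psi_i$ is $C^1$. Also, $\nabla\Psi_i=\nabla\Psi_{i-1}$ on $X_i$ for $i\ge1$.

We write $v=\mathcal T(q,\tau)$ to mean that $v=\zeta(q)+w$, where $\zeta$ is stratified, $\|\zeta\|\le c$ and $|w|\le c\tau$. Such a vector satisfies $|P_q^\perp v|\le c\tau$, and it is also $\mathcal T(q',\tau+|q-q'|)$.

LEMMA 3.2. *Let $x,y\in B$ and $\tau=|y-x|>0$. Then*

(i) $\Psi_J(x)=\frac12|x|^2\ell(|x|)+O(|x|^2)$;

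(ii) $\Psi_J(y)\le\Psi_J(x)+\langle\nabla\Psi_J(x),y-x\rangle+\frac12\tau^2(\ell(\tau)+c)$;

(iii) $\nabla\Psi_i(y)-\nabla\Psi_i(x)=\ell(\max\{\tau,\rho_i(x)\})(y-x)+\mathcal T(y,\tau)$.

*Proof.* Call a scale $t$ *critical* if $t<\rho_j(x)<6Rt$ for some $j$. There are at most $c$ critical scales.

Let $t$ be noncritical. If $t<\rho_i(x)$, then $\psi_{i,t}$ vanishes on the closed ball $\overline{\mathbf B}(x,t)$. Otherwise, let $j\le i$ be the least index with $\rho_j(x)\le t$. Then $\rho_{j-1}(x)\ge6Rt$. On this ball $\chi_{j,t}=1$ and all other cutoffs vanish, so

$$\psi_{i,t}=g_j\quad\text{on }\overline{\mathbf B}(x,t).\tag{3.4}$$

For $0<s\le\operatorname{diam}B$, the number of scales $t\ge s$ is $\ell(s)+O(1)$.

For (i), every scale $t\ge|x|$ is noncritical with $j=0$, and contributes $|x|^2/2$. The smaller scales contribute $O(|x|^2)$ by (3.3).

In (ii), the critical scales and the scales below $\tau$ contribute $O(\tau^2)$ to the Taylor remainder, again by (3.3). Every other scale contributes at most $\tau^2/2$, by (3.4) and the inequality $g_j(y)\le\frac12|y-\pi_jx|^2$.

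In (iii), the critical scales and the scales below $\tau$ contribute $O(\tau)$. A noncritical scale $t\ge\max\{\tau,\rho_i(x)\}$ contributes

$$(y-x)-(\pi_jy-\pi_jx),$$

and the remaining scales contribute nothing. The chord $\pi_jy-\pi_jx$ is zero if $j=0$.

For $j\ge1$, put $\rho=\rho_{j-1}(x)$. By (3.2), the chord is within $c\tau^2/\rho$ of a vector in $T_{\pi_jx}$ of length at most $2\tau$. Since $|y-\pi_jx|\le2t$, (3.1) shows that the chord equals $\zeta(y)+w$ with $\|\zeta\|\le ct/\rho$ and $|w|\le c\tau t/\rho$. For each $j$ the relevant scales satisfy $t\le\rho$, so these bounds form geometric series. The sum of all the chords is therefore $\mathcal T(y,\tau)$. $\square$

A *dilation* of a finite set $E\subset B$ will mean a family $\delta_q\in T_q$, $q\in E$, satisfying (2.2) with the constant $c_{J+3}$. Every set with at most $J+3$ points has one.

LEMMA 3.3. *For $i=0,\dots,J$ there is a function $W_i=\Psi_i-\Theta_i$, where $\nabla\Theta_i$ is Lipschitz, $\Theta_i(0)=0$ and $\nabla\Theta_i(0)=0$, with the following property. Each $x\in X_i$ belongs to a set $E(x)$ of at most $i+1$ points such that*

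$$\nabla W_i(x)-\delta_x=\mathcal T(x,0)\tag{3.5}$$

*for every dilation $\delta$ of a set containing $E(x)$.*

*Proof.* For $i=0$, take $\Theta_0=0$. Both terms on the left of (3.5) vanish.

Assume the statement for $i-1$, and let $x\in M_i$. Put $\rho=\rho_{i-1}(x)$, choose a nearest point $q\in X_{i-1}$, and set $E(x)=E(q)\cup\{x\}$. Given a dilation, write $e(\cdot)=\nabla W_{i-1}(\cdot)-\delta_{(\cdot)}$. Lemma 3.2(iii), with base point $q$, gives

$$\nabla W_{i-1}(x)-\nabla W_{i-1}(q)=\Lambda(x-q)+\mathcal T(x,\rho).$$

Together with (2.2) and the induction hypothesis, this yields

$$e(x)=\zeta(x)+w,\qquad\|\zeta\|\le c,\quad|w|\le c\rho.\tag{3.6}$$

The normal component $\nu(x):=P_x^\perp\nabla W_{i-1}(x)$ equals $P_x^\perp e(x)$. Hence $|\nu(x)|\le c\rho$.

Extend $\nu$ by zero on $X_{i-1}$. We claim that, for all $x,x'\in X_i$,

$$|\nu(x')-\nu(x)|\le c|x'-x|,\qquad|\langle\nu(x),x'-x\rangle|\le c|x'-x|^2.\tag{3.7}$$

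Put $\tau=|x'-x|$. If $\tau>\rho_{i-1}(x)/2$, both inequalities follow from $|\nu|\le c\rho_{i-1}$.

Suppose then that $0<\tau\le\rho/2$, so that $x,x'\in M_i$. The second inequality follows from (3.2), since $\nu(x)\perp T_xM_i$. For the first, take a dilation of $E(x)\cup\{x'\}$. Lemma 3.2(iii) and (2.2) give

$$e(x')-e(x)=-\log(\rho/\tau)(x'-x)+\mathcal T(x',\tau).$$

By (3.2), $|P_{x'}^\perp(x'-x)|\le c\tau^2/\rho$. Consequently $|P_{x'}^\perp(e(x')-e(x))|\le c\tau$.

Next, (3.1) applied at $x$ and at $x'$ gives $\|P_x-P_{x'}\|\le c\tau/\rho$. Hence, by (3.6),

$$|(P_{x'}^\perp-P_x^\perp)e(x)|\le|\zeta(x)-\zeta(x')|+c(\tau/\rho)|w|\le c\tau.$$

This proves (3.7).

By (3.7) and Whitney's extension theorem [25, Chapter VI], there is a function $\theta$ with Lipschitz gradient such that $\theta=0$ and $\nabla\theta=\nu$ on $X_i$. Put $\Theta_i=\Theta_{i-1}+\theta$. On $X_{i-1}$ we have $\nabla W_i=\nabla W_{i-1}$. For $x\in M_i$,

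$$\nabla W_i(x)-\delta_x=P_xe(x)=\zeta(x)+P_xw,$$

which is $\mathcal T(x,0)$ by (3.1) and (3.6). $\square$

*Proof of Theorem 3.1.* Put $V(x)=W_J(x,0)$. Properties (a) and (b) follow from Lemma 3.2(i), (ii) and the properties of $\Theta_J$.

For (c), let $q=(x,0)$ and $q'=(x,u)$, and take a dilation of $E(q)\cup\{q'\}$. By (3.5), $\nabla W_J(q)=\delta_q+\zeta(q)$ with $\|\zeta\|\le c$. Set

$$(\dot x,\dot u)=\delta_{q'}+\zeta(q').$$

This vector is tangent to the stratum through $q'$, which lies in $Y$. Since $\Lambda(q'-q)$ has zero $x$-component, (2.2) gives $|\dot x-\nabla V(x)|\le c|u|$. The $u_i$-component of $\zeta$ vanishes on $\{u_i=0\}$, so it is $O(|u_i|)$ at $q'$. The second inequality in (2.2) completes the proof. $\square$

**4. Convergence criterion.** We now consider arbitrary iterations, which may be multivalued.

DEFINITION 4.1. *A set of steps is a set $Z\subset\mathbb R^n\times(\mathbb R^n\setminus\{0\})$. A $Z$-sequence is a finite or infinite sequence $x_{k+1}=x_k+d_k$ in which $d_k=0$ or $(x_k,d_k)\in Z$ for each $k$. An arc of $Z$ is a curve $(x(t),d(t))$, analytic at $t=0$, that lies in $Z$ for small $t>0$ and has $d(0)=0$. Its index is given by (1.4). The arc is nonconstant if $x(t)$ is nonconstant.*

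LEMMA 4.2. *Let $V$ satisfy Theorem 3.1(a), (b), and let $\sigma>1/2$. Let $Z$ be a set of steps such that*

$$\langle\nabla V(x),d\rangle\le-|d|^2(\sigma\ell(|d|)-c)\tag{4.1}$$

*for all $(x,d)\in Z$ near $(\bar x,0)$. For each $\varepsilon\in(0,1)$ there is $r>0$ such that every $Z$-sequence with $|x_0-\bar x|\le r$ and $\sup_k|d_k|\le r$ satisfies (1.5).*

*Proof.* Put $s_k=|x_k-\bar x|$, and let $r$ be small. As long as $s_k\le2r$, property (b) and (4.1) give

$$V(x_{k+1})\le V(x_k)-|d_k|^2\big((\sigma-\tfrac12)\ell(|d_k|)-c\big)\le V(x_k).\tag{4.2}$$

Suppose that $s_j\le2r$ for $j\le k$. Then $s_{k+1}\le3r$, and (a) gives

$$s_{k+1}^2(\ell(s_{k+1})-c)\le s_0^2(\ell(s_0)+c).$$

The function $s^2(\ell(s)-c)$ is strictly increasing on $[0,3r]$. At $s=(1+\varepsilon)s_0$ it is at least the right-hand side. By induction, $s_k\le(1+\varepsilon)s_0$ for all $k$.

In particular, $|d_k|\le4s_0$. If $s_0=0$ there is nothing more to prove. Otherwise, summing (4.2) and using $V\ge0$ near $\bar x$, we obtain

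$$\big((\sigma-\tfrac12)\ell(4s_0)-c\big)\sum_k|d_k|^2\le\tfrac12s_0^2(\ell(s_0)+c).$$

For small $r$ this is the second estimate in (1.5). $\square$

THEOREM 4.3. *Let $Z$ be a subanalytic set of steps. Suppose that the index of every arc of $Z$ is finite and at least $\sigma>1/2$. Then, for each $\bar x\in\mathbb R^n$ and $\varepsilon\in(0,1)$, there is $r>0$ such that every $Z$-sequence with $|x_0-\bar x|\le r$ and $\sup_k|d_k|\le r$ satisfies (1.5). If the sequence is infinite, it converges.*

*Proof.* Apply (P1) to the set

$$\{(x,d,|d|):(x,d)\in Z,\ |x-\bar x|\le1,\ |d|\le1\}.$$

In each chart, $|d|=z^aU(z)$ with $U>0$. Charts with $a=0$ contain no sufficiently small steps and can be discarded. In the other charts, put

$$b_i(z)=-z_i\langle d,\partial_ix\rangle/|d|^2.$$

Each $b_i$ is an analytic function divided by $z^{2a}$. Along any curve in the open cube,

$$-\langle\dot x,d\rangle/|d|^2=\sum_ib_i\dot z_i/z_i.\tag{4.3}$$

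Let $a_j>0$, and let $z^*$ be a relative interior point of the face $\{z_j=0\}$. For $v$ with $v_j=0$, the curve $z(t)=z^*+t^2\mathbf e_j+tv$ gives an arc of $Z$. Its index is

$$\lim_{t\downarrow0}\frac1{2a_j}\Big(2b_j+t\sum_{i\ne j}b_iv_i/z_i\Big).$$

Taking $v=0$ shows that $b_j$ has no pole along this face and that $b_j\ge\sigma a_j$ on it. Now take $v=\mathbf e_i$. A pole of $b_i$ of order $s\ge1$ would, at a generic $z^*$, make $tb_i$ of order $t^{1-2s}$ and the index infinite.

Thus all the $b_i$ extend analytically to the closed cube. If $a_i=0$, then $b_i$ vanishes on $\{z_i=0\}$ by its definition. In all cases, therefore,

$$b_i(z)\ge\sigma a_i-cz_i.\tag{4.4}$$

Apply Theorem 3.1 to the sets

$$Y=\{(x(z),u(z)):z\in(0,2)^l\},\qquad u=(u_0,\dots,u_l)=|d(z)|\,(1,z_1,\dots,z_l),$$

one for each chart, adding zero coordinates to equalize dimensions. Let $z\in(0,1]^l$, with $(x,d)$ near $(\bar x,0)$. Since $z_i=u_i/u_0$, the curve given by (c) lifts to the cube, and

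$$\dot z_i/z_i=\ell(z_i)+O(1),\qquad\dot x=\nabla V(x)+O(|d|).$$

By (4.3), (4.4) and the boundedness of $z_i\ell(z_i)$,

$$-\frac{\langle\nabla V(x),d\rangle}{|d|^2}\ge\sigma\sum_ia_i\ell(z_i)-c\ge\sigma\ell(|d|)-c.$$

This is (4.1), and Lemma 4.2 gives (1.5).

An infinite sequence satisfying (1.5) is bounded and has $d_k\to0$. Let $x^*$ be a cluster point. We may apply the estimate just proved, with $x^*$ in place of $\bar x$, to tails that start arbitrarily near $x^*$. Hence $x_k\to x^*$. $\square$

*Remark 4.1.* (a) The constant in (1.5) is sharp. Newton's method for $x^p=0$ has index $p$ and $\sum_k|d_k|^2=x_0^2/(2p-1)$.

(b) The hypothesis of Theorem 4.3 is preserved by finite unions. Iterations that satisfy it can thus be mixed in any order.

(c) Nearest-point projection onto a closed subanalytic set has index $1$ on every arc. Indeed, $x(t)+d(t)$ is a curve in the set, and minimality of the distance gives $\langle d,\dot x+\dot d\rangle=0$.

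By (b) and (c), an iteration satisfying the criterion remains stable when such projections are added to it. The threshold $1/2$ is necessary for this.

THEOREM 4.4. *Let $n\ge2$, and suppose that $Z$ has a nonconstant arc with $x(0)=\bar x$ and index $\iota<1/2$. Then there are compact subanalytic curves $\Gamma_1,\dots,\Gamma_N$ through $\bar x$ with the following property. For every sufficiently small $r>0$, there are sequences that start arbitrarily near $\bar x$, leave $\mathbf B(\bar x,r)$, and consist of repeated cycles of one step of the arc followed by projections onto $\Gamma_1,\dots,\Gamma_N$.*

*Proof.* Let $\bar x=0$ and parametrize the arc by $s=|x|$. Then $x$ and $d$ are Puiseux series, $x=sv+o(s)$ with $|v|=1$, and the index is unchanged. In both cases below, $\Gamma_N$ is an initial piece of the curve $x$.

*Case 1: $|d|\ge cs$.* There is $\kappa>0$ with $|x+d|\ge(1+\kappa)s$ for small $s$. This is clear if $|d|/s\to\infty$. If $d=sw+o(s)$, it follows from $|v+w|^2=1+(1-2\iota)|w|^2$.

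Join the limiting direction of $x+d$ to $v$ by $N$ equal rotations. Let $\Gamma_1,\dots,\Gamma_{N-1}$ be unit segments from $0$ in the intermediate directions. The $N$ projections multiply the norm by at least $\cos^N(\pi/N)-o(1)$. For large $N$, each cycle therefore increases $s$ by at least a fixed factor greater than $1$.

*Case 2: $d=o(s)$.* Put $p_j=x+(1-j/N)d$, and let $\Gamma_j$ be an initial piece of $p_j$. We have $p_j'=v+o(1)$ and $p_j''=o(1/s)$. A nearest point of $\Gamma_j$ to $p_{j-1}(s)$ has the form $p_j(s+\tau_j)$ with $\tau_j=O(|d|)=o(s)$. Its optimality condition is

$$\langle p_j(s+\tau_j)-p_j(s),p_j'(s+\tau_j)\rangle=N^{-1}\langle d(s),p_j'(s+\tau_j)\rangle.$$

The left side is $(1+o(1))\tau_j$. The right side is $N^{-1}\langle d,p_j'\rangle(s)+o(\tau_j)$. Hence

$$\tau_j=\frac{1+o(1)}N\big(\langle d,x'\rangle+(1-j/N)\langle d,d'\rangle\big).$$

The function $\langle d,d'\rangle$ is positive, and changes by a factor $1+o(1)$ within a cycle. If $\iota$ is finite, a cycle therefore increases $s$ by

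$$\Big(\frac{N-1}{2N}-\iota+o(1)\Big)\langle d,d'\rangle(s).$$

For large $N$ this is at least a positive constant times $\langle d,d'\rangle(s)$. The same lower bound holds if $\iota=-\infty$. Since $\langle d,d'\rangle$ is continuous and positive, $s$ exceeds any fixed small $r$ after finitely many cycles. $\square$

**5. Special cases and applications.** We first compute the index of Gauss–Newton steps for a general convex set. We then determine which rules work for all systems at once.

**5.1. Convex inclusions.** Let $F$ be locally Lipschitz and subanalytic, and let $C$ be closed, convex and subanalytic, with normal cone $N_C$. Call $d$ a *$K$-acute step* at $x$ if there are $A\in\partial F(x)$ and $y$ such that

$$w:=F(x)+Ad\in C,\qquad y\in N_C(w),\qquad d=-A^Ty,\qquad|y|\,|Ad|\le K|d|^2.\tag{5.1}$$

The first three conditions say that $d$ is the Gauss–Newton step with multiplier $y$. The last holds with $K=1$ when $m=1$. It places no lower bound on the singular values of $A$.

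THEOREM 5.1. *Let finitely many such inclusions have a common solution $\bar x$, and fix $K$ and $\varepsilon\in(0,1)$.*

(i) *Every sequence of $K$-acute steps for these inclusions, taken in any order and starting sufficiently near $\bar x$, satisfies (1.5) with $\sigma=1$. If infinite, it converges to a point solving each inclusion that is used infinitely often.*

(ii) *Suppose that one of the inclusions is regular at $\bar x$, that is, $\ker A^T\cap N_C(F(\bar x))=\{0\}$ for all $A\in\partial F(\bar x)$. Then its Gauss–Newton steps exist near $\bar x$, and they are $K'$-acute for some constant $K'$.*

*Proof.* (i) Along a subanalytic curve of nonzero acute steps, choose $A$ and $y$ subanalytically and put $e=-Ad$. Then

$$|d|^2=\langle y,e\rangle\le|y|\operatorname{dist}(F(x),C),$$

so $|e|\le K\operatorname{dist}(F(x),C)$. Since $w(t)\in C$, we have $\langle y,\dot w\rangle=0$. By (P2), $\dot w=A\dot x-\dot e$ for small $t$. If $e\to0$ with order $\beta$, then (2.1) and (5.1) give

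$$-t\langle\dot x,d\rangle=\langle y,t\dot e\rangle=(\beta+o(1))|d|^2.\tag{5.2}$$

On an arc where $d$ has order $\alpha$, the index is thus $\beta/\alpha$. It is finite, and it is at least $1$ because $|e|\le c|d|$.

If $x(t)\to\bar x$, then $e\to0$, and (5.2) gives $|d|\le ct|\dot x|\to0$. By curve selection, acute steps tend to zero uniformly as $x\to\bar x$. We can therefore apply Theorem 4.3 inductively to the initial segments of the sequence, and then to the whole sequence. The assertion about the limit follows from $\operatorname{dist}(F(x),C)\le c|d|$.

(ii) By compactness and outer semicontinuity, there is $\mu>0$ such that $|A^Ty|\ge\mu|y|$ whenever $A\in\partial F(x)$, $y\in N_C(w)$ and $(x,w)$ is near $(\bar x,F(\bar x))$.

For $x$ near $\bar x$, minimize $\operatorname{dist}(F(x)+Ad,C)+\mu|d|/2$. A minimizer has length at most $2\operatorname{dist}(F(x),C)/\mu$. If it were infeasible, optimality would give a unit normal $y$ with $|A^Ty|\le\mu/2$, which is impossible.

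Hence the least-norm step exists and is small. The same inequality is a constraint qualification at this step. It therefore has a multiplier, with $|y|\le|d|/\mu$, and (5.1) follows. $\square$

**5.2. Scale-free rules.** Consider a system $F(x)=0$. A *rule* is a map $\Phi$ that assigns a step to some pairs $(a,A)\in\mathbb R^m\times\mathbb R^{m\times n}$. It generates the iteration

$$x_{k+1}=x_k+\Phi(F(x_k),A_k),\qquad A_k\in\partial F(x_k).$$

The rule is *scale-free* if, whenever $\Phi(a,A)$ is defined,

$$\Phi(Sa,SA)=\Phi(a,A),\qquad\Phi(sa,A)=s\Phi(a,A)$$

for all positive diagonal matrices $S$ and all $s>0$. It is *Newtonian* if there is $\gamma\in(0,1]$ such that $\Phi(a,A)=-\gamma a_1A_1^T/|A_1|^2$ whenever $A_1\ne0$ and the other rows of $(a,A)$ vanish. The Gauss–Newton step has both properties.

Define the polyhedron of *virtual zeros*

$$Q(a,A)=\{z\in\mathbb R^n:\ A_iz=-D_ia_i\text{ for some }D_i\ge1,\ i=1,\dots,m\}.$$

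By Euler's identity, these are the displacements to the origin that are compatible with the data when $F_i$ is homogeneous of degree $D_i$. Put

$$\sigma(\Phi)=\inf\{\langle z,d\rangle/|d|^2:\ d=\Phi(a,A)\ne0,\ z\in Q(a,A)\}.$$

Finally, say that $\Phi$ *makes progress* if it is defined whenever $Q(a,A)\ne\emptyset$ and there is $\kappa>0$ such that $|A_i|\,|\Phi(a,A)|\ge\kappa|a_i|$ for all such data and all $i$.

THEOREM 5.2. *Suppose that $\Phi$ makes progress and that $\sigma(\Phi)\ge\sigma>1/2$. Let $F$ be locally Lipschitz and subanalytic, let $F(\bar x)=0$, and let $\varepsilon\in(0,1)$. From every $x_0$ sufficiently near $\bar x$, the iteration is well defined, satisfies (1.5), and converges to a zero of $F$.*

*Proof.* Apply Theorem 3.1 to the graphs of the $F_i$ over the manifolds of (P2). For $x$ near $\bar x$, $a=F(x)$ and $A\in\partial F(x)$, property (c) gives

$$|A_i\nabla V(x)-\Lambda(a_i)|\le c_1|a_i|\quad(i=1,\dots,m).$$

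If $a=0$, then $0\in Q(a,A)$ and the step is zero. Otherwise put $L=\ell(\max_i|a_i|)-c_1$, which exceeds $1$ near $\bar x$. The preceding inequality shows that

$$-\nabla V(x)/L\in Q(a,A).$$

Thus $d=\Phi(a,A)$ is defined, and $\langle\nabla V(x),d\rangle\le-\sigma L|d|^2$.

It follows that $|d|\le|\nabla V(x)|/\sigma$, which tends to zero as $x\to\bar x$ by (a). Progress gives $\max_i|a_i|\le c|d|$, so $L\ge\ell(|d|)-c$. Hence (4.1) holds, and Lemma 4.2 gives (1.5) by induction.

Consequently $F(x_k)\to0$, and every cluster point is a zero. Applying (1.5) at a cluster point proves convergence. $\square$

THEOREM 5.3. *Let $n\ge2$, and let $\Phi$ be scale-free and Newtonian. Suppose that $d=\Phi(a,A)$ and $\langle z,d\rangle<|d|^2/2$ for some $z\in Q(a,A)$ with rational $D_i$. Then there is a $C^1$ semialgebraic map $F$ with $F(0)=0$ for which some orbits starting arbitrarily near $0$ tend to infinity. If $\langle z,d\rangle<0$, then $F$ can be chosen polynomial.*

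*Proof.* Scale freedom gives $\Phi(0,A)=0$ wherever this is defined, so $a\ne0$ and $z\ne0$. Multiplying $z$ by a rational number slightly larger than $1$, we may assume that all $D_i>1$. Put $x=-z$. Then

$$A_ix=D_ia_i,\qquad|x+d|>|x|.$$

We will return from $x+d$ to the ray through $x$ by short steps that use only the first equation.

Let $\theta$ be the angle between $x$ and $x+d$, and put $\mu=D_1/\gamma\ge1$. If $\theta=0$, no return steps are needed. Otherwise take $N\ge2\mu\theta$, and put $\alpha=\theta/N$ and $\beta=1-\cos\alpha$.

Let $p'$ be obtained from $p$ by a rotation through $\alpha$ and multiplication by $1-v$. The relation

$$-\langle p'-p,p\rangle=\mu|p'-p|^2\tag{5.3}$$

is equivalent to $\mu v^2-v+(2\mu-1)(1-v)\beta=0$. The left side is positive at $v=0$ and nonpositive at $v=2\mu\alpha^2\le1/2$. Fix a root between these values.

Starting from $p_0=x+d$ and rotating toward $x$, we obtain $p_1,\dots,p_N=\lambda x$, with

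$$\lambda\ge\frac{|x+d|}{|x|}\Big(1-\frac{2\mu\theta^2}N\Big).\tag{5.4}$$

Choose $N$ so that $\lambda>1$.

Prescribe the value and Jacobian $(a,A)$ at $x$. At $p_j$, for $j<N$, prescribe

$$F_1=|p_{j+1}-p_j|^2/\gamma,\qquad\nabla F_1=p_j-p_{j+1},$$

and zero values and gradients for the other components. These points lie on distinct rays. By (5.3), the data for $F_i$ satisfy Euler's identity of degree $D_i$. They are therefore realized by

$$F_i(y)=|y|^{D_i}H_i(y/|y|),$$

where $H_i$ is a polynomial obtained by Hermite interpolation. With $F(0)=0$, this map is $C^1$ and semialgebraic.

The rule takes $x$ through $p_0,p_1,\dots$ to $\lambda x$. By homogeneity and scale freedom, it takes $sx$ to $\lambda sx$ for every $s>0$. This proves the first assertion.

Now suppose that $\langle x,d\rangle>0$, and replace $(x,D)$ by $(kx,kD)$. Then $\theta\le c/k$, $\mu\le ck$ and

$$|kx+d|/|kx|\ge1+\langle x,d\rangle/(k|x|^2).$$

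By (5.4), one fixed large $N$ gives $\lambda>1$ for all large $k$. Choose $k$ so that the $kD_i$ are integers at least $2N+1$.

The at most $N+1$ interpolation points now lie on distinct lines. For each point there is a form of degree $kD_i-1$ that equals $1$ there and vanishes to second order at the others. Multiplying these forms by suitable linear forms and adding realizes any data satisfying Euler's identity. Thus $F_i$ can be chosen as a homogeneous polynomial of degree $kD_i$. $\square$

COROLLARY 5.4. *Let $n\ge2$. Let $\Phi$ be a scale-free Newtonian rule that makes progress and is continuous in $a$ when $A$ and the signs of the $a_i$ are fixed. If $\sigma(\Phi)>1/2$, it converges near every zero of every locally Lipschitz subanalytic map. If $\sigma(\Phi)<1/2$, it diverges from points arbitrarily near a zero of some $C^1$ semialgebraic map.*

*Proof.* Only the rationality in Theorem 5.3 needs comment. Choose rational $D_i'\ge1$ near $D_i$, and replace $a_i$ by $D_ia_i/D_i'$. The point $z$ remains a virtual zero, and the strict inequality persists by continuity. $\square$

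COROLLARY 5.5. *Let $m=n\ge2$. Suppose that a scale-free Newtonian rule is superlinear on nonsingular linear systems, in the sense that $|x+\Phi(Ax,A)|=o(|x|)$ for each invertible $A$. Then it diverges from points arbitrarily near a zero of some polynomial system. The Gauss–Newton iteration (1.3) does so for all $m,n\ge2$.*

*Proof.* Homogeneity forces $\Phi(a,A)=-A^{-1}a$. Take

$$A=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad a=(2,1),\qquad D=(1,7).$$

Then $d=(-2,1)$, $z=(-2,-5)$ and $\langle z,d\rangle=-1$, so Theorem 5.3 applies. In higher dimensions, append an identity block with zero residuals. For the last assertion, append zero rows and columns instead. $\square$

COROLLARY 5.6. *Let the $G_i$ be locally Lipschitz and subanalytic, with Lipschitz constant $L$ near a feasible point $\bar x$, and let $\varepsilon\in(0,1)$. From every $x_0$ sufficiently near $\bar x$, Algorithm B is well defined, satisfies (1.5) with $\sigma=1$, and stops at or converges to a feasible point. Moreover,*

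$$\min_{j<k}\max_iG_i(x_j)\le(1+\varepsilon)L|x_0-\bar x|/\sqrt k.$$

*Proof.* Take $F_i=\max\{G_i,0\}$, and use the subgradient $A_i=0$ when $G_i(x)\le0$. The step of Algorithm B is the least-norm point of $Q(a,A)$. Hence $\langle z,d\rangle\ge|d|^2$ on $Q(a,A)$, and $|A_i||d|\ge|a_i|$. Apply Theorem 5.2. The last estimate follows from $\max_iG_i(x_j)\le L|d_j|$ and (1.5). $\square$

*Remark 5.1.* By compactness, Corollary 5.6 has a semilocal form. For each compact set there is $\xi>0$ such that Algorithm B converges from every point $x_0$ of that set with $\max_iG_i(x_0)\le\xi$.

The corollary applies to (1.1) when (1.2) is solvable, $F$ is locally Lipschitz and subanalytic, and $h$ is the maximum of one or finitely many subanalytic convex functions $h_i$. Take $G_i=h_i\circ F-\min h$.

**6. Examples.** The first example shows that regularity cannot be replaced by quasi regularity when Gauss–Newton steps are mixed as in Theorem 5.1.

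*Example 6.1.* Let $F(u,v)=(u,u(v-u))$ and $C=\{0\}$. The Gauss–Newton step is $(-u,-u)$, so every point is quasi-regular. The arc with $x(t)=(t,-2t)$ has index $-1/2$.

Alternate this step with the Gauss–Newton step for $2u+v=0$. Then

$$(t,-2t)\mapsto(0,-3t)\mapsto\tfrac65(t,-2t),$$

and the iteration diverges for every $t\ne0$.

The second example compares the two algorithms.

*Example 6.2.* Let $F(u,v)=(u,u^2(1+v))$. For $u\ne0$, the Gauss–Newton step is $(-u,1+v)$. It does not tend to zero near the origin. Algorithm B, applied near the origin to $|F_1|\le0$ and $|F_2|\le0$, takes the step $(-u,0)$ to the nearest solution.

The last example shows why an argument based on decreasing residuals cannot prove our results.

*Example 6.3.* Let $F(u,v)=v^3-2u^4v+2u^6$. At $(t,t^2)$ the residual is $t^6$, and the Gauss–Newton step is $-(4t^3,t^2)/(1+16t^2)$. The next residual is $(2+o(1))t^6$. Thus the residual nearly doubles at points arbitrarily close to the origin. Nevertheless, Corollary 5.6 with $G_1=|F|$ gives convergence from a full neighborhood of the origin.

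**7. Conclusion.** For subanalytic iterations, stability under mixing with projections is governed by the one-variable quantity (1.4), with threshold $1/2$. For the rules of Corollary 5.4, the same threshold separates convergence on all locally Lipschitz subanalytic systems from divergence on some. Among scale-free Newtonian rules for two or more equations in as many unknowns, superlinear convergence at regular zeros excludes convergence at all zeros.

Our results do not decide the boundary value $1/2$, and Theorem 4.3 does not cover arcs of index $+\infty$. The neighborhoods depend on a stratification, and we give no explicit estimate of their size.
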